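# Solving the Convex Ordered Set Problem One Bit at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *convex ordered set problem*, a sum $\sum_{j=1}^n C_j(x_j)$ of convex functions is minimized over the chain $l \le x_1 \le \dots \le x_n \le u$. Ahuja and Orlin proved that an optimal integer solution can be found in $O(n \log U)$ time, where $U=\max\{|l|,|u|\}$ and each function evaluation or arithmetic operation takes constant time. We give a short, self-contained proof of this theorem. Its only lemma says that the usual binary search test, applied to the total cost of the variables not yet placed relative to a trial value, always places the first or the last of them. Each test thus halves the range of one variable. The proof needs no pooling of variables, no threshold theorem, and no auxiliary optimization problem. The functions need not be strictly convex.

## 1. INTRODUCTION

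We consider the integer version of the *convex ordered set problem*:

$$\text{Minimize } \sum_{j=1}^{n} C_j(x_j) \tag{1a}$$

subject to

$$l \le x_1 \le x_2 \le \dots \le x_n \le u, \qquad x_1,\dots,x_n \text{ integer}, \tag{1b}$$

where each $C_j$ is convex. We write $U=\max\{|l|,|u|\}$, and take $U\ge 2$ in time bounds. Costs such as $|x_j-a_j|$ and $(x_j-a_j)^2$ give the isotonic regression problems of statistics (see Robertson et al. [1988]).

The main theorem of Ahuja and Orlin [1998, Theorem 5], published in Ahuja and Orlin [2001], states that (1) can be solved in $O(n\log U)$ time when function evaluations and arithmetic operations take constant time. Our purpose is to give a simpler proof of this theorem. We do not revisit their separate bounds for particular norms.

The closest earlier work follows two approaches. The first pools adjacent variables that are out of order. Best et al. [2000] study pooling for general convex costs, Ahuja and Orlin accelerate it by scaling, and Gokcesu and Gokcesu [2021] combine it with bisection.

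The second approach, due to Hochbaum and Queyranne [2003], gives the simplest earlier proof known to us (see also Hochbaum [2001]). For a trial value $m$, it forms an auxiliary minimum closure problem whose weights are the slopes of the costs at $m$. A *threshold theorem* shows that a suitable solution of this problem identifies the variables whose optimal values exceed $m$. On a chain, one solves the auxiliary problem by finding an extreme partial sum, and then treats the two sides recursively. Stout [2013] and Kolmogorov et al. [2016] give algorithms of this kind. Jordan et al. [2019] reach the partial sums in another way, by decomposing the objective over all thresholds. Outside these two approaches, Rote [2019] gives a simple dynamic program for rectilinear costs, which uses their explicit breakpoints.

Our proof starts from ordinary binary search. To minimize one convex function, we compare its values at $m$ and $m+1$, and learn on which side the minimizer lies. Suppose now that $x_p,\dots,x_q$ are the variables whose side is still unknown, and make the same comparison for $C_p+\dots+C_q$. One outcome shows that $x_p\le m$, and the other shows that $x_q>m$. In both cases, we drop one term from the sum and compare again. Figure 1 shows what this observation replaces.

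| Approach | Auxiliary objects | What correctness rests on |
|---|---|---|
| Pooling and scaling (Ahuja and Orlin) | Subproblems, good families, exact and rounded block minimizers | Sufficient optimality conditions; a merging theorem; lemmas relating the rounded minimizers |
| Thresholds (Hochbaum and Queyranne) | A closure problem for each trial value | A theorem relating the optima of the two problems; a method for the closure problem |
| Decomposition over thresholds (Jordan et al.) | A partial sum problem for each threshold | The decomposition; monotonicity of the minimizers; reconstruction of a solution from them |
| This paper | One running sum | One lemma on the sign of the sum |

**Figure 1. Ingredients of the earlier arguments and of the present one.**

Several parts of our argument are borrowed. The recursion on halves of the range comes from the threshold approach, and, apart from ties, we find the same splits. Shifting a block of variables to contradict optimality is a standard device, used for example in Theorem 1 of Ahuja and Orlin [1998]. So is breaking ties by taking a lowest optimal solution. The two converging indices resemble the partition step of Hoare [1962].

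Our lemma could also be deduced from the threshold theorem. What we have not seen elsewhere is the observation that this weaker statement suffices, because its conclusion is its own hypothesis for a block with one variable fewer. It therefore takes the place of the auxiliary problem, the method for solving it, and the theorem relating it to (1). This saving is particular to chains, whereas the threshold theorem holds for all partial orders.

## 2. PRELIMINARIES

### Assumptions

**Assumption 1.** Every $C_j$ is a real-valued convex function on $[l,u]$.

**Assumption 2.** An evaluation of any $C_j$, an arithmetic operation, and a comparison each take $O(1)$ time.

After rounding $l$ up and $u$ down, we may suppose that both are integers. We also suppose that $l\le u$, since otherwise (1) is infeasible.

### Notation

For an integer $t$ with $l\le t<u$, let

$$d_j(t)=C_j(t+1)-C_j(t).$$

By convexity, $d_j(t)$ is nondecreasing in $t$.

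Problem (1) has finitely many feasible solutions. Among the optimal ones, we fix a solution $x^*$ for which $x_1^*+\dots+x_n^*$ is smallest. We also set $x_0^*=l$ and $x_{n+1}^*=u$.

## 3. A PROPERTY OF OPTIMAL SOLUTIONS

The following lemma contains our only use of convexity and of optimality.

**Lemma 1.** *Let $1\le p\le q\le n$, and let $m$ be an integer such that*

$$x^*_{p-1}\le m<x^*_{q+1}. \tag{2}$$

*Let $s=\sum_{j=p}^q d_j(m)$.*

*(a) If $s\ge 0$, then $x_p^*\le m$.*

*(b) If $s<0$, then $x_q^*>m$.*

**Proof.** (a) Suppose that $x_p^*>m$, so that $x_p^*,\dots,x_q^*$ all exceed $m$. Subtract 1 from each of them. The solution remains feasible by (2), and its cost falls by $\sum_{j=p}^q d_j(x_j^*-1)\ge s\ge 0$. We obtain an optimal solution with a smaller sum of components, contrary to the choice of $x^*$.

(b) Suppose that $x_q^*\le m$, so that $x_p^*,\dots,x_q^*$ are all at most $m$. Add 1 to each of them. The solution remains feasible by (2), and its cost changes by $\sum_{j=p}^q d_j(x_j^*)\le s<0$, contrary to the optimality of $x^*$. ■

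In other words, (2) remains true if we increase $p$ by one when $s\ge0$, and decrease $q$ by one when $s<0$.

## 4. THE BINARY SEARCH ALGORITHM

The procedure in Figure 2 repeats this step until $p$ and $q$ cross, and then continues in each half of the range. The algorithm consists of the call *search*$(1,n,l,u)$.

```
procedure search(i, k, α, β);
begin
    if i > k then return;
    if α = β then set x_j := α for j = i, ..., k and return;
    m := ⌊(α + β)/2⌋;   p := i;   q := k;
    s := d_i(m) + ... + d_k(m);
    while p ≤ q do
        if s ≥ 0 then begin s := s - d_p(m);  p := p + 1 end
                 else begin s := s - d_q(m);  q := q - 1 end;
    search(i, q, α, m);
    search(p, k, m + 1, β);
end;
```

**Figure 2. Binary search for the convex ordered set problem.**

As an illustration, take $l=0$, $u=3$, and $C_j(x_j)=(x_j-a_j)^2$ with $a=(2,0,3,1,3)$, so that $d_j(m)=2(m-a_j)+1$. Figure 3 lists the ten sign tests. They reveal the two bits of each component of $x^*=(1,1,2,2,3)$.

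| Range | $m$ | Successive values of $s$ | Successive conclusions |
|---|---|---|---|
| $[0,3]$ | 1 | $-3,\ 0,\ 1,\ -2,\ -3$ | $x_5^*>1,\ x_1^*\le1,\ x_2^*\le1,\ x_4^*>1,\ x_3^*>1$ |
| $[0,1]$ | 0 | $-2,\ -3$ | $x_2^*>0,\ x_1^*>0$ |
| $[2,3]$ | 2 | $1,\ 2,\ -1$ | $x_3^*\le2,\ x_4^*\le2,\ x_5^*>2$ |

**Figure 3. A run of the algorithm.**

### Correctness

Every call has $l\le\alpha\le\beta\le u$. We show by induction on its depth that it also satisfies

$$\{j: i\le j\le k\}=\{j : 1\le j\le n,\ \alpha\le x_j^*\le\beta\}. \tag{3}$$

This holds for the first call. Consider a call that satisfies (3) and has $i\le k$ and $\alpha<\beta$. Since $l=x_0^*\le x_1^*\le\dots\le x_{n+1}^*=u$, condition (3) gives

$$x^*_{i-1}\le\alpha\le m<\beta\le x^*_{k+1}.$$

Hence (2) holds when the loop begins. The loop maintains $s=\sum_{j=p}^q d_j(m)$, so by Lemma 1 it preserves (2). It ends with $p=q+1$, and then (2) reads $x_q^*\le m<x_p^*$. Both recursive calls therefore satisfy (3).

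Each index $j$ is passed to exactly one of the two calls, and the range shrinks each time. So $j$ eventually reaches a call with $\alpha=\beta$, where by (3) the algorithm sets $x_j=x_j^*$.

### Running Time

Let $L=\lceil\log_2(u-l+1)\rceil$. Since $u-l\le 2U$, we have $L=O(\log U)$. A range of $r$ integers is split into ranges of at most $\lceil r/2\rceil$ integers, so the recursion has at most $L+1$ levels.

A call with $i\le k$ takes $O(k-i+1)$ time apart from its recursive calls. A call with $i>k$ takes $O(1)$ time, which we charge to its parent. The calls on one level have disjoint sets of indices, so each level takes $O(n)$ time. This proves the theorem.

**Theorem 1 (Ahuja and Orlin).** *Under Assumptions 1 and 2, problem (1) can be solved to optimality in $O(n\log U)$ time.*
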